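\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{Public Features Save Rounds of Noisy Aggregation\\
in High-Dimensional $\ell_1$-Constrained Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krichene et al.\ train an encoder on public item features from one noisy
release of per-item sufficient statistics, with an error that grows with the
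number of items $m$. We ask how many adaptive releases are needed when there is
too little data for one. We study least squares over the $\ell_1$ ball with $p$
bounded features. Each round releases a differentially private noisy sum over a
fresh batch, with an arbitrary statistic and arbitrary data-independent noise.
Suppose that $\epsilon$ times the sample size lies between $\sqrt p$ and
$\min\{p,\sqrt m\}$, with polynomial margins. Then the number of rounds needed
for excess risk $\alpha$, in the worst case over public feature matrices, is
\[
\Theta\Big(\min\big\{\alpha^{-1/3},\,(\log m/\alpha)^{1/4}\big\}\Big).
\]
The upper and lower bounds match up to constants. If the feature matrix is
withheld and $m$ is at least quadratic in the sample size, the answer is
$\Theta(\alpha^{-1/3})$. For polynomially many items, publishing the features
therefore improves the optimal exponent from $1/3$ to $1/4$, and no further.
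\end{abstract}

\section{Introduction}

In recommendation and advertising, the features of the items are usually known
to everyone. What must be protected is which item a person interacted with, and
how. \citet{krichene} formalized this setting and proposed to perturb
sufficient statistics item by item. Their SSP2 algorithm releases these
statistics once, and then optimizes without touching the data again. In a
federated system this replaces many synchronization rounds by one. The price,
in their analysis of linear encoders, is a factor $\sqrt m$ in the error, and
they identify large item sets as a limitation of the method.

A natural remedy is to release fewer statistics at a time, and to choose them in
light of earlier releases. We determine how far this can go for
$\ell_1$-constrained least squares, in the regime where the data suffice for a
noisy gradient but not for a noisy Hessian. The answer also bears on the
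question that motivates \citet{krichene}: what does a private learner gain from
knowing the feature matrix? Their evidence is a comparison of two upper bounds.
We prove a gain over every noisy-sum protocol that is denied the matrix.

\subsection{Contributions}
Except where stated, the results concern linear encoders in the $\ell_1$ ball,
and protocols that read each example in one round only
(Definition~\ref{def:protocol}).
\begin{enumerate}
\item We give a protocol that reaches excess risk $\alpha$ in
$\tilde O((\log m/\alpha)^{1/4})$ rounds, from
$\tilde O(\sqrt{p\log(1/\delta)}/(\epsilon\alpha^3))$ examples
(Theorem~\ref{thm:upper}). It uses the public matrix to build a maximum-entropy
model of the statistics that it cannot afford to measure.

\item We construct explicit feature matrices on which every $k$-round protocol
with $O(p/(k\epsilon))$ examples has excess risk $\Omega(s/k^4)$. Here
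$1\le s\le k$, and the matrix has at most $4^sp^2$ rows
(Theorem~\ref{thm:lower}). In the range of Assumption~\ref{as:range}, the two
bounds match up to constants, including the dependence on $\log m$
(Theorem~\ref{thm:tight}).

\item In that range, if $m$ is at least quadratic in the sample size,
withholding the matrix raises the round complexity to $\Theta(\alpha^{-1/3})$
(Theorem~\ref{thm:blind}).

\item In the full-batch setting of \citet{krichene}, with data sets of
unrestricted size, $k$ adaptive Gaussian releases of linear functions of the
sufficient statistics improve on the factor $\sqrt m$ by at most
$\mathrm{poly}(k)$ in the worst case (Proposition~\ref{prop:full}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Perturbing sufficient statistics}
This is a standard approach to private regression \citep{wang}.
\citet{brown} discuss its dimension dependence, and \citet{ferrando} estimate
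the statistics from adaptively chosen marginals. Our lower bound leaves the
choice of statistics, noise and post-processing to the learner.

\paragraph{Rounds of interaction}
Least squares can be solved in one round, even under local privacy, given
sufficiently many examples \citep{smith}. Strong non-interactive lower bounds
such as those of \citet{dagan} therefore concern other losses. Accelerated
methods run on noisy gradients take $O(\sqrt{\log p/\alpha})$ rounds
\citep{fgv}. Lower bounds for parallel optimization \citep{dg} assume a local
oracle, and do not cover arbitrary statistics of the examples.

\paragraph{Cubic rates}
The exponent $1/3$ is known from non-private optimization, and these results are
the closest to ours. \citet{kos} solve $\ell_2$--$\ell_1$ matrix games to
accuracy $a$ with $\tilde O(a^{-2/3})$ exact matrix--vector products, matching
the deterministic lower bound of \citet{ks}. With $a=\sqrt\alpha$, this gives
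$\tilde O(\alpha^{-1/3})$ products for noiseless least squares over the
$\ell_1$ ball. \citet{ouyang} and \citet{loginov} obtain cubic rates on this
ball for quadratics of bounded spectral norm. What is new here is the exponent
$1/4$, the tight dependence on $m$, and lower bounds against arbitrary noisy
sums.

\paragraph{Borrowed techniques}
The protocol uses the reweighting scheme of \citet{clarkson}, with a large
multiplier as in \citet{akz}, and the entropy potential of private
multiplicative weights \citep{hr}. The idea that a failed step must improve a
model of the matrix appears in \citet{kos}. The hard instance hides the chain
quadratic of \citet{nesterov} behind a sequence of pointers. See \citet{jmr} for
pointer chasing in local privacy. Our Fourier argument follows
statistical-query lower bounds for local and shuffle privacy \citep{klnrs,cu}.

\subsection{Notation}
There are $m\ge2$ items, $p\ge2$ features and $D$ examples. We write $\Theta$
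for the unit $\ell_1$ ball of $\R^p$, $V=\{\pm e_1,\dots,\pm e_p\}$ for its
vertices, and $\dist$ for $\ell_1$ distance. For $M\succeq0$, let
$\|v\|_M^2=v^\top Mv$. For probability vectors, let
$h(\pi,\pi')^2=\sum_j(\sqrt{\pi_j}-\sqrt{\pi'_j})^2\le2$. Throughout,
$\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and $\tilde O$ hides powers of
$\log(p/\alpha)$.

\section{Problem Formulation}

\subsection{Least Squares with Public Features}
The public matrix $X\in[-1,1]^{m\times p}$ has rows $x_1,\dots,x_m$. An example
is a triple $z=(j,u,y)\in[m]\times[-1,1]^2$, consisting of an item index, the
output of a frozen user encoder, and a label. All three are private. Examples
are drawn independently from an unknown distribution $\mu$, and the risk of a
linear item encoder is
\[
L_\mu(\theta)=\tfrac12\,\E_\mu\big(u\ip{x_j}{\theta}-y\big)^2 .
\]
The excess risk is $L_\mu(\theta)-\min_\Theta L_\mu$.

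\begin{remark}[The constraint set]
This is the linear encoder of \citet{krichene} with output dimension one. They
optimize over $\{\theta:\max_j|\ip{x_j}{\theta}|\le1\}$. Our $\Theta$ is the
intersection of these sets over all admissible $X$. It does not depend on $X$,
so learners with and without the matrix face the same task.
\end{remark}

\subsection{Noisy-Sum Protocols}

\begin{definition}\label{def:protocol}
A $k$-round protocol proceeds as follows. In round $t$, using $X$, its own
randomness and the earlier releases, it chooses a batch size $B_t$, a map
$\phi_t$ from examples to a Euclidean space or a finite abelian group, and the
law of a noise variable $Z_t$. It then observes
\[
\phi_t(z_1)+\dots+\phi_t(z_{B_t})+Z_t,
\]
where the $z_i$ are fresh examples and $Z_t$ is drawn independently of them.
Each release must be $(\epsilon,\delta)$-differentially private under addition
or removal of an example, and $\sum_tB_t\le D$ must always hold. The output is
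a vector $\hat\theta\in\Theta$.
\end{definition}

A protocol is \emph{$\alpha$-accurate} if, for every $\mu$, its excess risk is
at most $\alpha$ with probability at least $0.9$. Let $k_{\rm pub}$ be the least
$k\ge1$ such that every $X\in[-1,1]^{m\times p}$ admits an $\alpha$-accurate
$k$-round protocol.

A \emph{blind} protocol is not given $X$. Its statistics are functions of
$(j,x_j,u,y)$, and privacy must hold for every value of this tuple. Let
$k_{\rm blind}$ be the least $k\ge1$ such that one blind $k$-round protocol is
$\alpha$-accurate for all $X\in[-1,1]^{m\times p}$.

\begin{remark}[Scope]
The definition models federated training with secure aggregation and a new
cohort in each round. It covers single-pass noisy gradient and Newton methods,
with any per-example clipping. Full-batch SSP1 and SSP2 are both one-round
protocols, because their statistics are fixed in advance. It does not cover
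methods that select privately among exact sums, such as private Frank--Wolfe
\citep{ttz}.
\end{remark}

\section{Training the Public Encoder in Few Rounds}

\subsection{A Model of the Sufficient Statistics}
Let $A_j$ and $b_j$ be the expectations of $u^2$ and $uy$, each multiplied by
the indicator that the item is $j$. Then
\[
L_\mu(\theta)=\tfrac12\theta^\top H\theta-\ip{\gamma}{\theta}+\text{const},
\qquad H=\sum_jA_jx_jx_j^\top,\qquad \gamma=\sum_jb_jx_j .
\]
Add a dummy item $x_0=0$ with $A_0=1-\sum_{j\ge1}A_j$. Then $A$ is a probability
vector on $m+1$ points. For any such vector $\pi$, write
$H(\pi)=\sum_j\pi_jx_jx_j^\top$.

To \emph{measure} a point $v\in\Theta$ is to estimate $Hv$ by a noisy average of
$u^2\ip{x_j}{v}x_j$. Several points can be measured in one round. Given a
tolerance $\eta$, the \emph{current model} is the vector $\pi$ of maximum
entropy such that $H(\pi)v$ is within $\eta/2$ in $\ell_\infty$ of the estimate,
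for every measurement made so far. If there is no such $\pi$, the protocol stops
and outputs $0$.

\subsection{The Algorithm}
Algorithm~\ref{alg} writes
$f_M(\vartheta)=\frac12\vartheta^\top M\vartheta-\ip{\hat\gamma}{\vartheta}$,
where $\hat\gamma$ estimates $\gamma$. Each iteration takes two rounds. It moves
freely within a set $C$ on which the Hessian has been measured, and pays a
penalty for leaving $C$. Its subproblems are convex, and we assume that they are
solved exactly.

\begin{algorithm}[h]
\caption{Adaptive Sufficient Statistics Perturbation}\label{alg}
\DontPrintSemicolon
\textbf{Inputs:} matrix $X$, iterations $K$, penalty $\Lambda$, multiplier $F$,
sample size $q$, tolerances $\tau,\eta$\;
Estimate $\gamma$ in one round, and clip the estimate to
$\hat\gamma\in[-1,1]^p$\;
$\theta\leftarrow0$, and $w_v\leftarrow1$ for all $v\in V$\;
\For{$K$ iterations}{
 Draw a sample $S$ of $q$ independent vertices, with probabilities
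 proportional to $w$\;
 Measure the points of $S$. Let $\pi$ be the current model and $M=H(\pi)$\;
 Let $\theta^+$ minimize $f_M+\frac\Lambda2\dist(\cdot,C)^2$ over $\Theta$,
 where $C=\conv(S\cup\{\theta\})$\;
 Measure $\theta^+$. Let $\pi'$ be the current model and $M'=H(\pi')$\;
 \If{$h(\pi,\pi')^2\le\Lambda/128$ \textnormal{(the step is accepted)}}{
  $g\leftarrow M'\theta^+-\hat\gamma$\;
  $U\leftarrow\{v\in V:\ip gv<\min_{v'\in S}\ip g{v'}-4\tau\}$\;
  Multiply $w_v$ by $F$ for all $v\in U$, and set $\theta\leftarrow\theta^+$\;
 }
}
\KwRet $\theta$
\end{algorithm}

\subsection{Utility Guarantee}
The proofs of this and the following results are in Appendix~\ref{app}.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $2\le F\le p$ and $\ell=\log_F(2ep)$. For every $X\in[-1,1]^{m\times p}$,
Algorithm~\ref{alg} with Gaussian noise and suitable parameters is an
$\alpha$-accurate protocol with
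\[
k=O\Big(\min\Big\{\Big(\frac{\ell^2}{\alpha}\Big)^{1/3},
\Big(\frac{\ell^2\log m}{\alpha}\Big)^{1/4}\Big\}\Big),
\qquad
D=\tilde O\Big(\frac{\sqrt{Fp\log(1/\delta)}}{\epsilon\,\alpha^3}\Big).
\]
\end{theorem}

Here is the intuition, for constant $\ell$. Three quantities are spread over the
$k$ rounds. The objective decreases by about $\alpha/k$ per step. The vertices
that remain descent directions carry about $1/k$ of the mass of the optimum. The
entropy of the model drops by about $\log m/k$, which allows the penalty
$\Lambda\approx\log m/k$. The remaining gap is then about
$\frac1k\sqrt{\Lambda\alpha/k}$. Equating this to $\alpha$ gives
$\alpha\approx\log m/k^4$. Only the third quantity uses the public matrix.

\section{Limits on the Number of Rounds}

\subsection{Hard Feature Matrices}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1\le s\le k$ be integers and let $n$ be a power of two. There is an
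explicit matrix $X$ with entries in $\{0,\pm1\}$, with $(k+1)n$ columns and at
most $(k+1)4^sn^2$ rows, such that the following holds. For every $k$-round
protocol with $D\epsilon\le n/8$ and $\delta\le1/(16D)$, there is a distribution
$\mu$ with $\min_\Theta L_\mu=0$ and
\[
\Pr\Big[L_\mu(\hat\theta)\ge\frac{s}{4(k+1)^4}\Big]\ge\frac14 .
\]
This remains true if $\hat\theta$ may be any vector of $\R^p$.
\end{theorem}

The features form $k+1$ layers of width $n$. Each layer has one secret feature,
which is correlated with the secret feature of the previous layer. Given one end
of such a link, there are $n$ candidates for the other. Given neither, there are
$n^2$, which is too many. So each round uncovers one link. An example carries
information about at most $s$ links, and this costs a factor $4^s$ in the number
of items.

\subsection{The Value of Public Features}

\begin{assump}\label{as:range}
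For a constant $\kappa\in(0,1/4)$, the dimension $p$ is sufficiently large in
terms of $\kappa$, $\delta\le1/(16D)$, and
\[
\frac{p^{1/2+\kappa}\sqrt{\log(1/\delta)}}{\alpha^3}\ \le\ D\epsilon\ \le\
\frac{\alpha^{1/3}}{16}\min\{p,\,m^{1/2-\kappa}\}.
\]
\end{assump}

Both ends have a simple meaning. About $\sqrt p/\epsilon$ examples are the cost
of one gradient with Gaussian noise. About $\min\{p,\sqrt m\}/\epsilon$ examples
are the cost of the whole Hessian, released either entry by entry or item by
item. Beyond that point, up to logarithms and powers of $\alpha$, one round
suffices.

\begin{theorem}[Round Complexity with Public Features]\label{thm:tight}
Under Assumption~\ref{as:range},
\[
k_{\rm pub}=\Theta\big(\min\{\alpha^{-1/3},(\log m/\alpha)^{1/4}\}\big),
\]
with constants depending only on $\kappa$.
\end{theorem}

\begin{theorem}[Round Complexity without Them]\label{thm:blind}
Under Assumption~\ref{as:range}, if also $m\ge8D^2$, then
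$k_{\rm blind}=\Theta(\alpha^{-1/3})$, with constants depending only on
$\kappa$.
\end{theorem}

For example, take $m=p^2$, $D=\lceil p^{0.9}\rceil$, $\epsilon=1$, $\delta=1/p$
and $\kappa=0.01$. For large $p$, both theorems apply to every
$\alpha\ge p^{-1/8}$.

\subsection{Full-Batch Sufficient Statistics}
\citet{krichene} bound the summed empirical loss
$\mathcal L(\theta)=\frac12\sum_i(u_i\ip{x_{j_i}}{\theta}-y_i)^2$, uniformly
over data sets of any size. The same matrices give a lower bound in that
setting, where every round reads all the data.

\begin{proposition}\label{prop:full}
Let $X$ be the matrix of Theorem~\ref{thm:lower} with $s=1$, and let $m$ be its
number of rows. Consider an algorithm that adaptively chooses $k$ linear maps of
the statistics $(\sum_{i:j_i=j}u_i^2,\sum_{i:j_i=j}u_iy_i)_{j\le m}$, each of
$\ell_2$ sensitivity at most one, and observes each value with fresh noise
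$\mathcal N(0,\sigma^2I)$. Then on some data set $\min_\Theta\mathcal L=0$ and
\[
\E\,\mathcal L(\hat\theta)\ \ge\ \frac{\sigma\sqrt m}{64\,(k+1)^{11/2}} .
\]
\end{proposition}

One release of all per-item statistics determines every non-constant coefficient
of $\mathcal L$, with expected maximum error $O(\sigma\sqrt{m\log p})$.
Minimizing the resulting quadratic over $\Theta$ gives excess loss of that
order. So on these matrices, for constant $k$, the release made by SSP2 is
optimal in this class up to a factor $O(\sqrt{\log p})$.

\section{Discussion}
A public list of items limits how much a protocol has to learn about the
Hessian: the model can lose at most $\ln(m+1)$ nats of entropy. Our bounds show
that this is worth exactly a factor $\min\{1,\log m/k\}$ in the risk after $k$
rounds, in the range we study.

Several restrictions remain. Theorem~\ref{thm:lower} needs fresh batches.
Proposition~\ref{prop:full} allows reuse, but only for Gaussian releases of
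linear statistics, and its data set has many examples with small $|u|$. We do
not know whether Theorem~\ref{thm:lower} survives reuse at constant $\epsilon$.
The lower bounds are for linear encoders and do not constrain nonlinear
predictors. Finally, we have not optimized the factor $\alpha^{-3}$ in the
sample size, and the transition near $D\epsilon=\min\{p,\sqrt m\}$ is open.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Parameters}
Let $\Lambda_0=(\alpha\ln^3(m+1)/\ell^2)^{1/4}$ and
$\Lambda=\min\{\Lambda_0,256\}$. Set
\begin{gather*}
K_{\rm acc}=12\log_2(8/\alpha)+107(\ell^2\Lambda/\alpha)^{1/3},\qquad
K_{\rm rej}=\frac{128\ln(m+1)}{\Lambda}\,\mathbf 1\{\Lambda<256\},\\
K=\lceil K_{\rm acc}+K_{\rm rej}\rceil,\quad \tau=\frac{\alpha}{100},\quad
\eta=\frac\tau K,\quad
q=\Big\lceil FK\big(\lceil\tau^{-2}\rceil\ln(2p)+\ln(20K)\big)\Big\rceil .
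\end{gather*}
We have $\ell\ge1$ and
\[
(\ell^2\Lambda_0/\alpha)^{1/3}=\ln(m+1)/\Lambda_0=(\ell^2\ln(m+1)/\alpha)^{1/4}.
\]
Hence the number of rounds, $2K+1$, is as claimed.

Each round sums at most $qp$ coordinates, all in $[-1,1]$. Gaussian noise of
standard deviation $\sigma=O(\sqrt{qp\log(1/\delta)}/\epsilon)$ makes the sum
private. By Hoeffding's inequality, Gaussian tails and a union bound, batches of
size $\tilde O(\sigma/\eta+\eta^{-2})$ make all estimates accurate to $\eta/2$
in $\ell_\infty$, with probability at least $0.95$. The total sample size is
\[
\tilde O\Big(\frac{K^{5/2}\sqrt{Fp\log(1/\delta)}}{\epsilon\alpha^2}
+\frac{K^3}{\alpha^2}\Big),
\]
which is within the stated bound because $K=\tilde O(\alpha^{-1/3})$.

Suppose from now on that all estimates are accurate. Then $A$ satisfies all the
constraints, so the models exist. Once $v$ has been measured, the products of
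$v$ with $H$ and with all later model matrices are pairwise within $\eta$ in
$\ell_\infty$. This also holds for $v=0$, and it extends to convex combinations.
Write $f=f_H$.

\begin{lemma}\label{lem:model}
At most $K_{\rm rej}$ steps are rejected. In every iteration, with
$h=h(\pi,\pi')$,
\begin{equation}\label{eq:hell}
\|(M'-M)\Delta\|_\infty\le h\,(\|\Delta\|_M+\|\Delta\|_{M'})
\qquad\text{for all }\Delta\in\R^p .
\end{equation}
\end{lemma}
\begin{proof}
If $\pi$ maximizes entropy over a closed convex set containing $\pi'$, then
$\mathrm{KL}(\pi'\|\pi)\le\Ent(\pi)-\Ent(\pi')$ \citep{csiszar}. The constraint
sets are nested, and $h^2\le\mathrm{KL}(\pi'\|\pi)$. So the values of $h^2$ sum
to at most $\ln(m+1)$. Together with $h^2\le2$, this proves the first claim.
Each coordinate of $(M'-M)\Delta$ has absolute value at most
\[
\sum_j\big|\sqrt{\pi_j'}-\sqrt{\pi_j}\big|\,
\big(\sqrt{\pi'_j}+\sqrt{\pi_j}\big)\,|\ip{x_j}{\Delta}| ,
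\]
and Cauchy--Schwarz gives \eqref{eq:hell}.
\end{proof}

\begin{lemma}\label{lem:step}
In an accepted step, let $\Delta=\theta^+-\theta$, $r=\dist(\theta^+,C)$ and
$E=\|\Delta\|_M^2+\Lambda r^2+2\eta$. Then
\begin{align}
f(\theta)-f(\theta^+)&\ge\tfrac38E-6\eta,\label{eq:dec}\\
\ip g{\theta^+-v}&\le\tfrac14E+6\eta&&\text{for }v\in C,\label{eq:in}\\
\ip g{\theta^+-v}&\le\tfrac52\sqrt{\Lambda E}+2\eta&&\text{for }v\in\Theta.
\label{eq:out}
\end{align}
\end{lemma}
\begin{proof}
Let $R=M'-M$ and $T=\|R\Delta\|_\infty$. We have $\|Rv\|_\infty\le\eta$ on $C$.
Let $c\in C$ be nearest to $\theta^+$. For $v\in C$, splitting $\theta^+-v$ at
$c$ gives
\begin{equation}\label{eq:split}
|\Delta^\top R(\theta^+-v)|\le Tr+\|\Delta\|_1\|R(c-v)\|_\infty\le Tr+4\eta .
\end{equation}
Taking $v=\theta$ yields $\|\Delta\|_{M'}^2\le\|\Delta\|_M^2+Tr+4\eta$. By
\eqref{eq:hell},
\[
T^2\le2h^2\big(2\|\Delta\|_M^2+Tr+4\eta\big)
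\le4h^2\|\Delta\|_M^2+\tfrac12T^2+2h^4r^2+8h^2\eta .
\]
Since $h^2\le\Lambda/128$, this gives $T^2\le8h^2E\le\Lambda E/16$. Hence
\begin{equation}\label{eq:T}
T\le\tfrac14\sqrt{\Lambda E},\qquad Tr\le\tfrac14E .
\end{equation}

For $v\in\Theta$ and $\lambda\in[0,1]$, the point
$(1-\lambda)\theta^++\lambda v$ is within distance
$(1-\lambda)r+\lambda\dist(v,C)$ of $C$. Letting $\lambda\to0$, the optimality
of $\theta^+$ gives
\begin{equation}\label{eq:opt}
\ip{\nabla f_M(\theta^+)}{\theta^+-v}\le\Lambda r\,(\dist(v,C)-r).
\end{equation}
Now $g=\nabla f_M(\theta^+)+R\theta+R\Delta$, and
$|\ip{R\theta}{\theta^+-v}|\le2\eta$. For $v\in C$, equations
\eqref{eq:split}--\eqref{eq:opt} give \eqref{eq:in}. For general $v$, the three
terms contribute at most $2\Lambda r+2\eta+2T$, which gives \eqref{eq:out}.

Finally, \eqref{eq:opt} with $v=\theta$ shows that
\[
f_M(\theta)-f_M(\theta^+)\ge\Lambda r^2+\tfrac12\|\Delta\|_M^2\ge E/2-\eta .
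\]
Replacing $M$ by $M'$ lowers the left side by
$\Delta^\top R\theta+\frac12\Delta^\top R\Delta\le E/8+4\eta$. Replacing $M'$ by
$H$ lowers it by at most $\eta$ more. This proves \eqref{eq:dec}.
\end{proof}

\begin{lemma}\label{lem:rare}
Outside a further event of probability at most $0.05$, every vertex belongs to
$U$ in at most $\ell$ accepted steps.
\end{lemma}
\begin{proof}
We use Maurey's sampling argument. Let $\mathcal M$ be the set of averages of
$\lceil\tau^{-2}\rceil$ vertices, so
$|\mathcal M|\le(2p)^{\lceil\tau^{-2}\rceil}$. Any $\vartheta\in\Theta$ is the
mean of a random vertex, and vertices have $\|v\|_H\le1$. Averaging independent
copies shows that some $\vartheta'\in\mathcal M$ satisfies
$\|H(\vartheta-\vartheta')\|_\infty\le\|\vartheta-\vartheta'\|_H\le\tau$.

Condition on the history before $S$ is drawn. For each
$\vartheta'\in\mathcal M$, sort $V$ by increasing
$\ip{\nabla f(\vartheta')}{v}$, and take the shortest prefix holding at least a
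$1/(FK)$ fraction of the weight. The sample misses this prefix with probability
at most $e^{-q/(FK)}$. By the choice of $q$, with probability at least $0.95$ it
meets all these prefixes in all iterations.

In an accepted step, choose $\vartheta'$ approximating $\theta^+$. Then
$\|g-\nabla f(\vartheta')\|_\infty\le\eta+\tau\le2\tau$. So in the order for
$\vartheta'$, every vertex of $U$ strictly precedes every vertex of $S$. Thus
$U$ holds less than a $1/(FK)$ fraction of the weight. The total weight never
exceeds $2p(1+1/K)^K\le2ep=F^\ell$, and the claim follows.
\end{proof}

\paragraph{Convergence}
Let $\theta^*=\sum_{v\in V}\omega_vv$ minimize $f$ over $\Theta$, where $\omega$
is a probability vector. Index the accepted steps by $t=1,2,\dots$, with
iterates $\theta_t$ and quantities $E_t,U_t$, and let $\theta_0=0$.
Lemma~\ref{lem:rare} gives $\sum_t\omega(U_t)\le\ell$. Define
\[
\Phi_t=f(\theta_t)-f(\theta^*)+6\eta(K-t)\ \ge0 .
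\]
Then $\Phi_0\le2$, and $\Phi_{t-1}-\Phi_t\ge\frac38E_t\ge0$ by \eqref{eq:dec}.
By convexity, $f(\theta_t)-f(\theta^*)\le\ip g{\theta_t-\theta^*}+2\eta$. Expand
$\theta^*$ into vertices. Use \eqref{eq:out} on $U_t$. Off $U_t$, use
\eqref{eq:in} and the definition of $U_t$. This gives
\begin{equation}\label{eq:gap}
\Phi_t\le18\tau+\tfrac14E_t+\tfrac52\,\omega(U_t)\sqrt{\Lambda E_t}.
\end{equation}

Suppose that $\Phi\le\Gamma$ at some time, where $\Gamma\ge\alpha$, and consider
the next $W$ accepted steps. Over them,
$\sum_t\big(E_t/(3\Gamma)+\omega(U_t)/\ell\big)\le2$. So one of them has
$E_t\le6\Gamma/W$ and $\omega(U_t)\le2\ell/W$. By \eqref{eq:gap} and
monotonicity, after these steps
\[
\Phi\le\frac\Gamma4+\frac{3\Gamma}{2W}
+\frac{5\ell\sqrt{6\Lambda\Gamma}}{W^{3/2}} .
\]
This is at most $\Gamma/2$ for
$W=\max\{12,\lceil22(\ell^2\Lambda/\Gamma)^{1/3}\rceil\}$. Apply it with
$\Gamma=2^i\alpha$ for $i=\lceil\log_2(2/\alpha)\rceil,\dots,0$. The values of
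$W$ sum to at most $K_{\rm acc}$, and by Lemma~\ref{lem:model} at least that
many steps are accepted. So the output has $f(\theta)-f(\theta^*)\le\alpha/2$.
Replacing $\hat\gamma$ by $\gamma$ adds at most $\eta$ to the excess risk. The
total failure probability is at most $0.1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The matrix}
Let $N=k+1$ and $Q=\lceil N/s\rceil$, so that $2\le Q\le\min\{N,2N/s\}$. There
are layers $0,\dots,N$. Each has $n=2^\nu$ coordinates, indexed by
$\mathbb F_2^\nu$. Link $i\in[N]$ joins layers $i-1$ and $i$. Group the links
into $Q$ classes by their residue modulo $Q$. A class has at most $s$ links, and
no two of them share a layer. Write $\chi_a(\zeta)=(-1)^{a\cdot\zeta}$.

The reference distribution $\mu_0$ draws, independently and uniformly, a class
$c$, two vectors $\zeta,\zeta'\in\mathbb F_2^\nu$, and signs $\rho_i,\rho_i'$
for each link $i\in c$. It sets
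\[
x^{(i-1)}_a=\rho_i\chi_a(\zeta),\qquad x^{(i)}_a=\rho'_i\chi_a(\zeta')
\qquad(i\in c,\ a\in\mathbb F_2^\nu),
\]
and sets all other layers to zero. The example has features
$(x^{(1)},\dots,x^{(N)})$, user value $u=1$ and label $y=x^{(0)}_0/N$. The rows
of $X$ are the distinct feature vectors that can occur. There are at most
$N4^sn^2$ of them.

\paragraph{The distributions}
Each layer $i\ge1$ has an independent uniform secret
$(a_i,\beta_i)\in\mathbb F_2^\nu\times\{\pm1\}$. Set $(a_0,\beta_0)=(0,1)$ and
$\xi_i=\beta_ix^{(i)}_{a_i}$. Let $\mu_t$ have density
\[
\prod_{i\in c,\ i\le t}(1+\xi_{i-1}\xi_i)
\]
with respect to $\mu_0$. Equivalently, for each link $i\le t$ in the class,
$\rho_i'$ is reset so that $\xi_i=\xi_{i-1}$. The other variables stay
independent and uniform. Note that $\mu_t$ depends only on the first $t$
secrets. The hard distribution is $\mu_N$.

For $\theta\in\R^{Nn}$, let $\vartheta_i=\beta_i\theta^{(i)}_{a_i}$ for $i\ge1$,
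and let $\vartheta_0=-1/N$.

\begin{lemma}\label{lem:chain}
Some $\theta^*\in\Theta$ fits every example in the support of $\mu_N$ exactly.
Every $\theta$ with $\vartheta_k\vartheta_{k+1}\ge0$ has
$L_{\mu_N}(\theta)\ge s/(4N^4)$.
\end{lemma}
\begin{proof}
With $\theta^{(0)}=-e_0/N$, the residual is
$\sum_{i=0}^N\ip{x^{(i)}}{\theta^{(i)}}$. Let $\theta^*$ have
$\vartheta_i=(-1)^{i-1}/N$ and all other entries zero. Its residual is
$\sum_{i\in c}(\vartheta_{i-1}+\vartheta_i)\xi_i=0$.

Now take any $\theta$ and condition on $c$. Flipping $\rho_i$ and $\rho'_i$
together preserves $\mu_N$. So the variables $\xi_i$, $i\in c$, are orthonormal,
and each is uncorrelated with the layers of the other links. Since
$\xi_i=\xi_{i-1}$ and characters are orthogonal, the inner product of the
residual with $\xi_i$ is $\vartheta_{i-1}+\vartheta_i$. Bessel's inequality,
averaged over $c$, gives
\[
2Q\,L_{\mu_N}(\theta)\ge\sum_{i=1}^N(\vartheta_{i-1}+\vartheta_i)^2
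\ge\sum_{i=1}^k(\vartheta_{i-1}+\vartheta_i)^2+\vartheta_k^2
\ge\frac{\vartheta_0^2}{N}=\frac1{N^3}.
\]
The last inequality is Cauchy--Schwarz, because $\vartheta_0$ is an alternating
sum of the $N$ terms being squared. Conclude with $Q\le2N/s$.
\end{proof}

\begin{lemma}\label{lem:hide}
Fix $t\in[k]$ and the first $t-1$ secrets. Let $\psi$ be any fixed map from
examples to a Euclidean unit ball. Then, over the remaining secrets,
$\E\,\|\E_{\mu_N}\psi-\E_{\mu_t}\psi\|_2\le1/n$.
\end{lemma}
\begin{proof}
The class is uniform under both distributions, so it suffices to prove the bound
given $c$. Let $I$ be the set of links $i>t$ in $c$. Their endpoints are
distinct layers with index at least $t$, and no other link of $c$ touches them.
Fix the secrets of all other layers. This fixes $\mu_t(\cdot\mid c)$. Define
\[
\hat\psi(J,a,a')=\E_{\mu_t}\Big[\psi\cdot\chi_a(\zeta)\chi_{a'}(\zeta')
\prod_{i\in J}\rho_i\rho_i'\ \Big|\ c\Big]\qquad(J\subseteq I).
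\]
The functions multiplying $\psi$ are orthonormal, so
$\sum_{J,a,a'}\|\hat\psi(J,a,a')\|_2^2\le1$. Expanding the density
$\prod_{i\in I}(1+\xi_{i-1}\xi_i)$ gives
\[
\E_{\mu_N}[\psi\mid c]-\E_{\mu_t}[\psi\mid c]
=\sum_{\emptyset\ne J\subseteq I}\Big(\prod_{i\in J}\beta_{i-1}\beta_i\Big)\,
\hat\psi\Big(J,\sum_{i\in J}a_{i-1},\sum_{i\in J}a_i\Big).
\]
Take the expected squared norm. The random signs remove the cross terms. For
each $J\ne\emptyset$, the two sums are independent and uniform on
$\mathbb F_2^\nu$. The result is therefore at most $n^{-2}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let the statistic $\phi$ and noise $Z$ define an $(\epsilon,\delta)$-private
release. There is a random map $\psi$ from examples to $[-1,1]$, whose law
depends only on $\phi$ and the law of $Z$, with the following property. For all
finitely supported $\mu,\mu'$, the releases on $B$ examples from $\mu$ and from
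$\mu'$ have total variation distance at most
\[
B\big(\epsilon\,\E_\psi|\E_\mu\psi-\E_{\mu'}\psi|+2\delta\big).
\]
\end{lemma}
\begin{proof}
Replace the examples one at a time. Adding the other $B-1$ summands is
post-processing, so it suffices to treat $B=1$. Let $P$ and $P_z$ be the laws of
$Z$ and $Z+\phi(z)$. With respect to a common dominating measure, clip the
density of $P_z$ to between $e^{-\epsilon}$ and $e^\epsilon$ times that of $P$.
By privacy, this changes $P_z$ by at most $2\delta$ in $L_1$. Since
$e^\epsilon-1\le2\epsilon$, the clipped measure has $P$-density
$o\mapsto1+2\epsilon\psi_o(z)$, with $|\psi_o(z)|\le1$. Average over $z\sim\mu$
and over $z\sim\mu'$, subtract, and take half the $L_1$ norm. This gives the
bound with $\psi=\psi_o$ and $o\sim P$.
\end{proof}

\paragraph{Coupling}
In the real experiment, all batches come from $\mu_N$. In the ideal experiment,
with the same secrets, batch $t$ comes from $\mu_t$. In the ideal experiment,
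the state before round $t$ and the first $t-1$ secrets are jointly independent
of the later secrets. Couple the two experiments maximally in each round, for as
long as they agree. By Lemmas~\ref{lem:sum} and~\ref{lem:hide}, they first
disagree in round $t$ with probability at most
$(\epsilon/n+2\delta)\,\E_{\rm ideal}B_t$. So they ever disagree with
probability at most $D(\epsilon/n+2\delta)\le1/4$.

In the ideal experiment, $\beta_{k+1}$ is independent of $\hat\theta$ and of all
the other secret variables. Hence $\hat\theta$ satisfies
$\vartheta_k\vartheta_{k+1}\ge0$ with probability at least $1/2$. In the real
experiment this has probability at least $1/4$, on average over the secrets and
therefore for some choice of them. Apply Lemma~\ref{lem:chain}. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
Assumption~\ref{as:range} implies $\alpha\ge1/p$ and $m\ge p/\alpha^6$. For the
upper bound, apply Theorem~\ref{thm:upper} with $F=p^\kappa$. Then
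$\ell=O(1/\kappa)$. For large $p$, the factors hidden in its sample size are at
most $p^{\kappa/2}$, so $D$ is large enough.

For the lower bound, let $n$ be a power of two in $[8D\epsilon,16D\epsilon]$,
and let $s_0=\lfloor\kappa\log_2m\rfloor\ge1$. Put $k=k_{\rm pub}$ and
$s=\min\{k,s_0\}$. Suppose that $s/(4(k+1)^4)>\alpha$. Then
$k+1\le\alpha^{-1/3}$, so
\[
(k+1)n\le p,\qquad (k+1)4^sn^2\le m^{2\kappa}m^{1-2\kappa}=m .
\]
Pad the matrix of Theorem~\ref{thm:lower} with zeros to size $m\times p$. It
admits no $\alpha$-accurate $k$-round protocol, a contradiction. Hence
$\min\{k,s_0\}\le64\alpha k^4$, which is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}
For the upper bound, run Algorithm~\ref{alg} with $\Lambda=256$ and
$F=p^\kappa$, and accept every step. As the model matrix, take any $M\succeq0$
with diagonal at most one that agrees with the measurements to within $\eta/2$.
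This does not use $X$, and $H$ is such a matrix. Since
$\|M\Delta\|_\infty\le\|\Delta\|_M$, inequality \eqref{eq:hell} holds with
$h=1$. The rest of the proof of Theorem~\ref{thm:upper} is unchanged.

For the lower bound, suppose that $k/(4(k+1)^4)>2\alpha$. Use the construction
of Theorem~\ref{thm:lower} with $s=k$ and with $n$ as in the previous proof. It
fits into $p$ columns. Draw the secrets, and then draw $m$ independent examples
$(x_j,y_j)$ from $\mu_N$. Let $X$ have rows $x_j$, and let $\hat\mu$ be uniform
on the examples $(j,1,y_j)$. By Lemma~\ref{lem:chain},
$\min_\Theta L_{\hat\mu}=0$.

Among $D$ draws from $\hat\mu$, an index repeats with probability at most
$D^2/(2m)\le1/16$. Outside this event, the draws can be coupled to independent
examples from $\mu_N$, each tagged with an independent uniform index. The proof
of Theorem~\ref{thm:lower} applies to a blind protocol run on such examples: in
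Lemma~\ref{lem:hide}, average $\psi$ over the tag. So
$L_{\mu_N}(\hat\theta)>2\alpha$ with probability at least $3/16$.

By Hoeffding's inequality, all second moments of $(x,y)$ under $\hat\mu$ and
$\mu_N$ agree to within $\alpha/2$, except with probability
$2(p+1)^2e^{-m\alpha^2/8}\le1/16$. When they agree,
$|L_{\hat\mu}-L_{\mu_N}|\le\alpha$ on $\Theta$. So for some $X$ and $\hat\mu$,
the excess risk exceeds $\alpha$ with probability at least $1/8>0.1$. It follows
that $k_{\rm blind}\ge(64\alpha)^{-1/3}$. \qed

\subsection{Proof of Proposition~\ref{prop:full}}
Let $W=\sigma n/(2k)$. For each example $z=(j,1,y)$ in the support of $\mu_N$,
put $\lceil W\rceil$ copies of $(j,u,uy)$ in the data set, where
$u^2=W\mu_N(z)/\lceil W\rceil\le1$. Then $\mathcal L=WL_{\mu_N}$. Let
$\psi_t(z)$ be the value of the $t$-th linear map on the one-example data set
$\{z\}$, so $\|\psi_t(z)\|_2\le1$. By linearity, release $t$ has law
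$\mathcal N(W\E_{\mu_N}\psi_t,\sigma^2I)$.

Define the ideal experiment by replacing $\mu_N$ with $\mu_t$ in release $t$.
Two Gaussians with covariance $\sigma^2I$ and means at distance $r$ are within
total variation distance $r/(2\sigma)$. By Lemma~\ref{lem:hide} and the coupling
used for Theorem~\ref{thm:lower}, the two experiments disagree with probability
at most $kW/(2\sigma n)=1/4$. As there, some choice of secrets gives
\[
\E\,\mathcal L(\hat\theta)\ge\frac14\cdot\frac{W}{4N^4}
\ge\frac{\sigma n}{32N^5}.
\]
The bound follows from $m\le4Nn^2$. \qed

\end{document}
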